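# The Price of Determinism in Thresholded Lexicographic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded lexicographic objectives have been approached both with Q-learning variants, which return deterministic policies, and with policy gradient methods, which return randomized ones. We show that this choice decides whether learning with polynomially many samples is possible. We consider finite discounted problems with $n$ state-action pairs and $K$ known bounded reward functions, at a fixed discount factor and a fixed, sufficiently small tolerance. For $2\le K\le 2^{\sqrt n}$, we prove that the worst-case sample complexity of learning an approximately optimal deterministic policy is $n^{\Theta(\log(2+K/\log n))}$. It is therefore polynomial exactly when $K=O(\log n)$. The lower bound holds with a simulator, with episodes of two steps, and when the learner competes only against deterministic policies. For randomized policies, $n^{O(1)}$ samples suffice for every $K$.

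## 1 Introduction

A designer of a multi-objective reinforcement learning (MORL) task can often rank the objectives, and say how much of each is enough, without being able to give exchange rates between them. *Thresholded Lexicographic Ordering* (TLO) [7] expresses such preferences directly. Values are clipped at their thresholds and then compared in order of importance. Unlike a constrained problem, this specification still makes sense when the thresholds cannot all be met.

Two families of algorithms have been developed for TLO. Thresholded Lexicographic Q-Learning (TLQ) and its variants [7, 12] learn action values and extract a deterministic policy. Tercan and Prabhu [15] exhibited tasks on which these variants fail, examined several repairs, and argued for policy gradient methods, whose policies are randomized. Their counterexamples concern particular update and selection rules. This leaves open whether a better rule could work, or whether all methods with deterministic output face a common obstacle.

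Deterministic policies are known to be less expressive [17] and harder to optimize [6]. Neither fact implies that they need more data. Polynomially many samples suffice to estimate the values of all policies at once. Hence a deterministic policy that nearly maximizes a weighted sum, or nearly meets a list of achievable constraints, is statistically easy to find. We show that TLO behaves differently.

***Our Contributions.*** We call a policy $\varepsilon$-optimal if no competitor improves some clipped objective by more than $\varepsilon$ while matching it on all more important ones. We assume known rewards in $[0,1]$, a fixed discount factor and a fixed, sufficiently small $\varepsilon$.

(1) For $K\le2^{\sqrt n}$, we prove that every learner with deterministic output needs $n^{\Omega(\log(2+K/\log n))}$ samples in the worst case. This is our main result. With $K=n$ objectives the bound is $n^{\Omega(\log n)}$, so no repair of TLQ that returns a deterministic policy has polynomial sample complexity.

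(2) We prove an upper bound that matches this up to a constant factor in the exponent.

(3) We show that $n^{O(1)}$ samples suffice for randomized policies, whatever the number of objectives. Moreover, $O(\log n)$ coin flips per episode are enough.

## 2 Related Work

Gábor et al. [7] introduced TLQ, and Li and Czarnecki [12] developed a variant based on slacks. Vamplew et al. [16] and Tercan and Prabhu [15] identified classes of tasks on which TLQ fails. The latter also proved a monotone improvement property for their hypercone projection method on smooth concave objectives. These works do not bound sample complexity.

Skalse et al. [14] give asymptotic guarantees for lexicographic objectives without thresholds. Xue et al. [19] bound the regret in linear MDPs in terms of a parameter $\lambda$ that limits the trade-off between objectives. Their bound for objective $i$ contains the factor $1+\lambda+\dots+\lambda^{i-1}$. We assume no such parameter. For linear scalarization, Wang [18] shows that the number of objectives enters the sample complexity at most logarithmically, and that deterministic policies attain this rate.

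Our notion of approximation is the fixed-priority version of the $\varepsilon$-tradeoff leximax of Henzinger et al. [10]; see also Hartman et al. [9]. Henzinger et al. also define a stronger notion that survives noise, and show by a four-point example that it may have no solution. Our stable policies are its analogue, and our bounds quantify how small the noise must be in an MDP. Diana et al. [4] and Abernethy et al. [1] study the instability of lexicographic optima, which is the reason for not approximating the optimal value vector coordinate by coordinate.

Our proofs use several known tools. The lower bound uses expander codes [13], the clustering of their approximate codewords (as exploited, for example, in [3]), and a theorem of Enomoto et al. [5]. The upper bounds use the entropy argument behind multiplicative weights, in the manner of Hardt and Rothblum [8], and the exploration scheme of Kearns and Singh [11].

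## 3 Background

**Lexicographic MDP (LMDP).** An LMDP has finite sets $S$ and $A$ of states and actions, an initial state $s_{init}$, a transition function $P$ and a discount factor $\gamma\in(0,1)$. It has reward functions $R_1,\dots,R_K:S\times A\times S\to[0,1]$, listed in decreasing importance, and thresholds $\tau_1,\dots,\tau_{K-1}\in[0,1]$. We set $\tau_K=1$. Terminal states are absorbing and give no reward. The normalized and clipped values of a policy $\pi$ are
$$V_i(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_i(s_t,a_t,s_{t+1}),\qquad U_i(\pi)=\min(V_i(\pi),\tau_i).$$
We write $\Pi_D$ for the deterministic stationary policies and $\Pi_R$ for all policies, including randomized ones.

We use the following standard facts [2]. The normalized discounted occupancy measure $x^\pi$ is a distribution on $S\times A$, and $V_i(\pi)=\langle r_i,x^\pi\rangle$, where $r_i$ is the mean reward. The set $X$ of occupancy measures is the convex hull of those of $\Pi_D$. Each point of $X$ is attained by a stationary randomized policy.

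**Approximate Optimality.** A policy $\pi\in\Pi$ is *$(\varepsilon,\delta)$-stable in $\Pi$* if there are no $\pi'\in\Pi$ and $i\le K$ with
$$U_j(\pi')\ge U_j(\pi)-\delta\ \text{ for all }j<i,\qquad U_i(\pi')>U_i(\pi)+\varepsilon.\tag{1}$$
It is *$\varepsilon$-optimal in $\Pi$* if it is $(\varepsilon,0)$-stable. For $\varepsilon=\delta=0$, condition (1) is the comparison $>^{\tau}$ of [15].

**Sample Complexity.** The learner knows everything except $P$. Let $N_\Pi(n,K)$ be the least number of observed transitions with which some learner returns, with probability at least $2/3$, an $\varepsilon$-optimal policy in $\Pi$. The learner must do this on every LMDP with $|S||A|\le n$ and $K$ objectives. We abbreviate the two cases as $N_D$ and $N_R$.

Our upper bounds use only episodes that start in $s_{init}$ and may be cut short. Our lower bounds allow a simulator that samples any state-action pair. The following theorem thus holds for either kind of access.

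**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $n$,*
$$N_D(n,K)=n^{\Theta(\log(2+K/\log n))}\quad\text{for }2\le K\le2^{\sqrt n},$$
$$N_R(n,K)=n^{\Theta(1)}\quad\text{for all }K\ge2.$$
*The implied constants depend only on $\gamma$ and $\varepsilon$. The first formula also holds for deterministic history-dependent policies.*

Both upper bounds come from planning in an estimated model, through the next lemma.

**Lemma 3.2.** *Let $0<\delta\le\varepsilon/2$. If every LMDP with at most $n$ pairs and $K$ objectives has an $(\varepsilon/2,\delta)$-stable policy in $\Pi$, then $N_\Pi(n,K)\le\big(n/((1-\gamma)\delta)\big)^{O(1)}$.*

## 4 Deterministic Policies for TLO

We begin with a guarantee that holds for every policy class.

**Proposition 4.1.** *Consider an LMDP with at most $n$ pairs, where $n\ge2$, and let $\varepsilon\in(0,1]$. Put $T=\lceil32\varepsilon^{-2}\log n\rceil$ and $M=\binom{2K+T}{T}$. Every nonempty policy class contains a policy that is $(\varepsilon,\varepsilon/(2M))$-stable in that class.*

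The proof, in Appendix B, divides the value vectors into $M$ small cells and shows that a short sequence of improvements cannot revisit a cell. It uses no structure of the policy class. Nevertheless, for deterministic policies it gives the right order of the exponent.

### 4.1 Shortcomings of Deterministic Policies

**Proposition 4.2.** *There are absolute constants $D,m_0,\eta>0$ with the following property. Let $\gamma\in(0,1)$, let $L\ge1$ be an integer, and let $m\ge m_0$ be a multiple of $100$. There are two LMDPs with $2m+3$ states, $2^{DL}$ actions and at most $L2^{9m}$ objectives, which differ only in the transitions out of one state. If*
$$\varepsilon\le\varepsilon_0:=\gamma(1-\gamma)\eta/(4D),$$
*then a learner that returns an $\varepsilon$-optimal policy in $\Pi_D$ with probability at least $2/3$ on both needs at least $\frac{2}{27}2^{mL/900}$ samples.*

The idea is to make a deterministic policy represent a counter with $L$ digits, each having $2^{\Omega(m)}$ values. Advancing the counter improves some objective substantially and costs very little of a more important budget. An $\varepsilon$-optimal policy therefore cannot waste even that little.

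The difficulty is that one state can hold only $O(L)$ bits, so each digit must be spread over many states. A policy can then deviate in a few of them, save some budget, and thereby exclude competitors that do not deviate. We use a linear code so that a competitor can inherit any such deviation exactly. We also need a budget that can still be adjusted finely once the deviating states are frozen.

The next two lemmas supply these ingredients and are proved in Appendix C. We write $|x|$ for Hamming weight and $\oplus$ for addition over $\mathbb F_2$.

**Lemma 4.3.** *There are absolute constants $D\ge8$ (an integer) and $\rho>0$ such that, for all large $m$, some binary matrix $H$ with $m$ columns has the following properties. It has at most $m/8000$ rows, at most $8$ ones per column and at most $D$ ones per row. Moreover, $|Hx|\ge|x|$ whenever $x\in\mathbb F_2^m$ and $|x|\le\rho m$.*

**Lemma 4.4.** *For every large multiple $m$ of $100$ there are integers $Q\ge2^{m/1800}$ and $w_1,\dots,w_m\in[0,Q]$ such that the cost $c(x)=\sum_sw_sx_s$ has the following property. For every affine subspace $\mathcal A\subseteq\mathbb F_2^m$ of codimension at most $m/4000$, and every integer $T\in[0.02Qm,\,0.24Qm]$, some $x\in\mathcal A$ has $c(x)\in\{T,T+1\}$.*

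**Reference Words.** Put $\eta=\min(\rho/8,10^{-5})$, $C=\ker H$ and $\kappa(x)=c(x)/(Qm)$. Distinct words of $C$ are more than $\rho m$ apart. Let $\mathcal N=\{x:|Hx|\le\eta m\}$. Choose a maximal set $\mathcal W\subseteq\mathcal N$ that is a union of cosets of $C$ and has all pairwise distances greater than $\rho m$.

Every $x\in\mathcal N$ is within $\rho m$ of some $r\in\mathcal W$, since otherwise the coset $x\oplus C$ could be added. Lemma 4.3 improves this distance to $|x\oplus r|\le|H(x\oplus r)|\le2\eta m$. By the triangle inequality,
$$|x\oplus r|\le2\eta m,\qquad|x\oplus r'|\ge\rho m/2\quad\text{for all }r'\in\mathcal W\setminus\{r\}.\tag{2}$$
We call this unique $r$ the *reference word* of $x$.

**COUNTER Benchmark.** From $s_{init}$, every action leads to a uniformly random one of $2m$ states, called *slots*. The next action leads to one of two terminal states, labelled $o=\pm1$. Let $E$ be the set of positions $e=(g,s)$ with $H_{gs}=1$, so that $|E|\le8m$. The slots offer the following choices.

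- There is a *variable slot* for each column $s$. It chooses bits $x^1_s,\dots,x^L_s$.
- There is a *check slot* for each row $g$. For each $l\le L$ it chooses bits $y^l_e$, one for each $e=(g,s)\in E$, whose sum is even.
- There is one *guess slot*, which chooses $b\in\{\pm1\}$. The terminal label then has mean $\theta b\beta$, where $\beta=Q^{-L}$.

The remaining slots are dummies. Every slot except the guess slot leads to $o=1$. The $2^{DL}$ actions are mapped onto the choices of each slot. The hidden sign $\theta\in\{\pm1\}$ distinguishes the two LMDPs.

A deterministic policy, even a history-dependent one, thus amounts to a guess $b$ and $L$ *digits* $(x^l,y^l)$. The *discrepancy* of digit $l$ is the vector $\Delta^l\in\{-1,0,1\}^E$ with $\Delta^l_{(g,s)}=y^l_{(g,s)}-x^l_s$.

The objectives come in four blocks, listed in decreasing importance.

| Block | One objective for each | Score | Threshold |
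|---|---|---|---|
| Agreement | $l\le L$, $\sigma\in\{\pm1\}^E$ | $\langle\sigma,\Delta^l\rangle/m$ | $0$ |
| Floor | $l\le L$ | $\kappa(x^l)$ | $0.1$ |
| Budget | (a single objective) | $\theta b\beta/m-\sum_lQ^{1-l}\kappa(x^l)$ | none |
| Avoidance | $l\le L$, $r\in\mathcal W$ | $\lvert x^l\oplus r\rvert/m$ | $\rho/2$ |

The avoidance objectives are sorted first by increasing $l$ and then by nondecreasing $c(r)$. A zero objective comes last. In total there are at most $L(2^{8m}+2^m+3)\le L2^{9m}$ objectives.

Each score $F$ is a sum over slots of the expectation of a term $f$ that depends only on the slot, the action and the terminal label. These terms satisfy $|f|\le D/m$ and do not depend on $\theta$. In particular, the budget term of the guess slot is $o/m$. We pay the reward $(1+mf/D)/2$ on leaving a slot, and nothing elsewhere. Then
$$V=\gamma(1-\gamma)\Big(\frac12+\frac F{4D}\Big).$$
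Thresholds are transformed in the same way, and "none" means $\tau=1$. A gain of more than $\eta$ in a clipped score is thus a gain of more than $\varepsilon_0$ in clipped value.

**Proof of Proposition 4.2.** Let $\pi$ be $\varepsilon$-optimal in $\Pi_D$. We show that its guess is $b=\theta$.

*Step 1: the digits have small discrepancy.* By Lemma 4.4, $C$ contains a word with $\kappa\ge0.1$. Use this word for every $x^l$ and copy its bits into $y^l$. The resulting policy meets every agreement and floor threshold. Hence $\pi$ misses each of these thresholds by at most $\eta$. Choosing $\sigma$ opposite in sign to $\Delta^l$ gives
$$\|\Delta^l\|_1\le\eta m,\qquad\kappa(x^l)\ge0.1-\eta\qquad\text{for all }l.$$
A row of $H$ on which $x^l$ has odd parity must contain a position with nonzero discrepancy. Thus $x^l\in\mathcal N$. Let $r^l$ be its reference word.

*Step 2: a digit can be moved without changing its discrepancy.* Call a column $s$ *frozen* for digit $l$ if $x^l_s\ne r^l_s$, or if $\Delta^l_{(g,s)}\neq0$ for some $g$. At most $3\eta m$ columns are frozen. For any $d\in C$ that vanishes on them, define the *move*
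$$x^l\mapsto x^l\oplus d,\qquad y^l_{(g,s)}\mapsto y^l_{(g,s)}\oplus d_s.$$
The check slots retain even parity because $d\in C$. The vector $\Delta^l$ is unchanged, since two bits that disagreed are left alone and two bits that agreed still agree. So a move preserves every agreement score.

The new reference word is $r^l\oplus d$. Since $x^l$ and $r^l$ coincide on the support of $d$,
$$c(r^l\oplus d)-c(r^l)=c(x^l\oplus d)-c(x^l).\tag{3}$$
The reachable words $x^l\oplus d$ form an affine subspace of codimension at most $m/8000+3\eta m\le m/4000$. Lemma 4.4 therefore provides two kinds of move.

- A *reset* brings $\kappa(x^l)$ into $[0.1,0.11]$.
- An *increment* raises $c(x^l)$ by $1$ or $2$. It is available whenever $\kappa(x^l)\le0.2$, because $\kappa(x^l)\ge0.1-\eta$.

Neither move lowers a clipped floor score.

*Step 3: the first digit is low.* If $\kappa(x^1)>0.2$, resetting digit $1$ raises the budget by at least $0.09>\eta$ and harms no earlier objective. This contradicts $\varepsilon$-optimality, so $\kappa(x^1)\le0.2$.

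*Step 4: a wrong guess lets the counter advance.* Suppose $b=-\theta$. Let $l$ be the last digit with $\kappa(x^l)\le0.2$, which exists by Step 3. Form $\pi'$ by correcting the guess, incrementing digit $l$ and, if $l<L$, resetting digit $l+1$. No clipped agreement or floor score decreases.

The increment lowers the budget by at most $2Q^{-l}/m$. If $l=L$, the corrected guess adds exactly $2Q^{-L}/m$. If $l<L$, the reset adds at least $0.09Q^{-l}\ge2Q^{-l}/m$. In both cases the budget does not decrease. The avoidance scores of the digits before $l$ are unchanged.

By (3), the new reference word of digit $l$ costs strictly more than $r^l$, so its objective comes later. By (2), $\pi'$ meets the threshold of every avoidance objective of digit $l$ up to and including that of $r^l$. On this last objective $\pi$ scores at most $2\eta$. Thus $\pi'$ gains at least $\rho/2-2\eta>\eta$ there and loses nothing earlier. This is a contradiction, so $b=\theta$.

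*Step 5: testing.* A successful learner identifies $\theta$ with probability at least $2/3$. Its two transcript distributions therefore have total variation distance at least $1/3$. By Pinsker's inequality their relative entropy is at least $2/9$. Each sample contributes at most $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$, as $\beta\le1/2$. By the chain rule, the number of samples is at least
$$\frac2{27}Q^{2L}\ge\frac2{27}2^{mL/900}.\qquad\blacksquare$$

## 5 Randomized Policies for TLO

Randomization makes the set $X$ of occupancy measures convex, and each $U_i$ is concave on it. We use this to choose a target $t_i$ for each objective in turn, while keeping an *anchor* $q$ that exceeds all targets by a common margin. The anchor stays close to the maximum-entropy point $z$ of the set that remains feasible. The margin shrinks only when an objective forces $z$ to move, and each such move uses up a fixed amount of entropy.

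**Algorithm 1: Entropy-Centered Targets**

1. Set $\lambda=\varepsilon/8$ and $X_0=X$. Let $z=q$ be the maximum-entropy point of $X$.
2. For $i=1,\dots,K$:
   - Let $y$ maximize $U_i$ on $X_{i-1}$, with value $\mu_i$. Call $i$ *easy* if $U_i(z)\ge\mu_i-\varepsilon/2$, and *hard* otherwise.
   - Set $t_i=\mu_i-\varepsilon$ if $i$ is easy, and $t_i=\mu_i-\varepsilon/4$ if it is hard.
   - Set $X_i=\{x\in X_{i-1}:U_i(x)\ge t_i\}$.
   - If $i$ is hard, replace $z$ by the maximum-entropy point of $X_i$. Then set $q\leftarrow(1-\lambda)z+\lambda\big((1-\lambda)y+\lambda q\big)$.
3. Return a stationary policy with occupancy measure $q$.

**Proposition 5.1.** *Consider an LMDP with at most $n$ pairs and any number of objectives, and let $\varepsilon\in(0,1]$. Put*
$$\delta=\tfrac12(\varepsilon/8)^{1+16\varepsilon^{-2}\log n}.$$
*Every policy whose occupancy measure is within total variation distance $\delta$ of the final $q$ is $(\varepsilon,\delta)$-stable in $\Pi_R$.*

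The proof is in Appendix D.

**Remark 5.2.** Little randomness is needed. Write $q$ as a mixture of deterministic policies and draw $k$ of them independently. Their average occupancy measure has expected $\ell_1$ distance at most $\sqrt{n/k}$ from $q$. Taking $k$ to be the first power of two above $n/\delta^2$ gives a stable uniform mixture. For fixed $\varepsilon$, executing it takes $O(\log n)$ fair coin flips at the start of an episode.

## 6 Discussions and Comparison with Other Methods

Proposition 4.2 restricts only the form of the output. It covers TLQ with any thresholding rule or update target, provided the final action selection is deterministic. It also covers deterministic policies on a state space augmented with accumulated rewards, a direction proposed in [15], when they are judged by expected returns. Allowing randomized competitors only makes the requirement stronger. Every reward in COUNTER is paid on termination, so the obstacle is separate from the known difficulty with path objectives [16].

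The result supports the preference for randomized policies in [15], but it does not show that Lexicographic REINFORCE converges. Our upper bounds are model-based, and the deterministic one is not computationally efficient. The lower bound is a worst-case statement with a very small $\varepsilon_0$. For a bounded number of objectives, both policy classes have sample complexity polynomial in $n$.

## 7 Conclusion

At a fixed small tolerance, we determined the sample complexity of deterministic TLO policies up to a constant factor in the exponent, for $K\le2^{\sqrt n}$. It becomes superpolynomial as soon as $K$ grows faster than $\log n$, whereas that of randomized policies stays polynomial. Our two deterministic bounds do not match in their dependence on $\varepsilon$. Our construction also relies on thresholds, and we do not know whether the separation holds without them.

## A Technical Appendix Organization

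Appendix B proves Lemma 3.2 and Proposition 4.1. Appendix C proves the two lemmas behind COUNTER. Appendix D analyzes Algorithm 1. Appendix E combines these results into Theorem 3.1.

## B Further Details on Stable Policies

### B.1 Proof of Lemma 3.2

Let $h=\lceil\log(8/\delta)/(1-\gamma)\rceil$ and $\xi=\delta/(8h)$. Call a pair *known* once it has been sampled $B$ times. Define a model that uses the empirical distribution of the first $B$ samples at known pairs, and a self-loop elsewhere. For a suitable $B=O(n/\xi^2)$, with probability at least $5/6$ every such empirical distribution is within total variation distance $\xi$ of the true one. Call the model *accurate* when this holds at all currently known pairs.

While some policy has probability greater than $\delta/4$, in the model, of using an unknown pair within $h$ steps, run that policy for $h$ steps.

Suppose the model is accurate. A true trajectory and a model trajectory can then be coupled to agree until the first unknown pair or step $h$, except with probability $h\xi=\delta/8$. So the run samples an unknown pair with probability at least $\delta/8$. At most $nB$ runs can do so. Hence the expected number of runs made with an accurate model is at most $8nB/\delta$.

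Stop after at most $\lceil48nB/\delta\rceil$ runs. By Markov's inequality, with probability at least $2/3$ the loop has ended by then with an accurate model. In that case the same coupling bounds the error of every value of every policy by $\delta/4+\delta/8+\gamma^h\le\delta/2$.

Return a policy $\pi$ that is $(\varepsilon/2,\delta)$-stable in the model. Suppose some $\pi'\in\Pi$ satisfied (1) with parameters $(\varepsilon,0)$ in the true LMDP. It would satisfy (1) with parameters $(\varepsilon-\delta,\delta)$ in the model. This is impossible because $\varepsilon-\delta\ge\varepsilon/2$. $\blacksquare$

### B.2 Proof of Proposition 4.1

Put $\alpha=\varepsilon/4$. Given an occupancy measure $x$, start with the uniform distribution $p$ on $S\times A$. While some $f\in\{\pm r_1,\dots,\pm r_K\}$ has $\langle f,x-p\rangle>\alpha$, replace $p$ by the distribution proportional to $pe^{\alpha f}$. By Hoeffding's lemma, each update lowers $\mathrm{KL}(x\|p)$ by
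$$\alpha\langle f,x\rangle-\log\langle p,e^{\alpha f}\rangle\ge\alpha\langle f,x-p\rangle-\alpha^2/8\ge\alpha^2/2.$$
The divergence is initially at most $\log n$, so there are at most $T$ updates.

The final $p$ depends only on the multiset of signed objectives used, and there are at most $M$ such multisets. Label each policy by its multiset. Two policies with the same label differ by at most $2\alpha=\varepsilon/2$ in every $V_i$, and hence in every $U_i$.

Let $\delta=\varepsilon/(2M)$ and suppose that no policy in the class is stable. Then there are policies $\pi_0,\dots,\pi_M$ such that each $\pi_{k+1}$ satisfies (1) against $\pi_k$ at some level $i_k$. Two of them, $\pi_a$ and $\pi_b$ with $a<b$, share a label.

Let $i=\min(i_a,\dots,i_{b-1})$. In each of these steps $U_i$ falls by at most $\delta$, and in at least one it rises by more than $\varepsilon$. Hence $U_i(\pi_b)-U_i(\pi_a)>\varepsilon-M\delta=\varepsilon/2$, a contradiction. $\blacksquare$

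## C Ingredients of the Benchmark

### C.1 Proof of Lemma 4.3

This is the usual random expander construction [13]. Take $k=\lfloor m/16000\rfloor$ rows. Each column picks $8$ rows independently and uniformly. An entry of the matrix is the parity of the number of times its column picked its row.

A given set of $j$ columns picks fewer than $5j$ distinct rows only if at least $3j$ of its picks repeat an earlier one. This has probability at most $2^{8j}(8j/k)^{3j}$. Summing over the at most $(em/j)^j$ sets of size $j$ gives at most $(C_1(j/m)^2)^j$, for an absolute constant $C_1$. For small $\rho$, this is at most $4^{-j}$ for all $1\le j\le\rho m$. So in some outcome every set of $j\le\rho m$ columns picks at least $5j$ distinct rows.

If $8j$ picks cover at least $5j$ rows, then at least $2j$ rows are picked exactly once. Hence $|Hx|\ge|x|$ whenever $|x|\le\rho m$.

Finally, split each row into as few rows as possible with disjoint supports of size at most $D=128000$. A row with odd parity has a piece with odd parity, so the inequality survives. Column weights are unchanged, and there are at most $k+8m/D\le m/8000$ rows. $\blacksquare$

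### C.2 Proof of Lemma 4.4

We use the following result.

**Theorem C.1** (Enomoto, Frankl, Ito and Nomura [5]). *A binary linear code of length $4t$ and dimension greater than $2t$ contains a word of weight exactly $2t$.*

*Choice of weights.* Split the coordinates into a set $I_1$ of size $m/100$ and its complement $I_2$. The first set will control the cost modulo $Q$, and the second will control the quotient. By Bertrand's postulate, choose an odd prime $p$ with $\frac122^{m/1800}\le p\le2^{m/1800}$. Let $Q=2p$.

For $j\in\mathbb Z_p$, put $\phi(j)=\max(|\cos(\pi j/p)|,|\sin(\pi j/p)|)$. Then $\phi(j)^2=(1+|\cos(2\pi j/p)|)/2$, and $\cos^2(2\pi j/p)$ has average $1/2$ over $\mathbb Z_p$. Two applications of Cauchy–Schwarz bound the average of $\phi$ by $\sqrt{(1+2^{-1/2})/2}<2^{-1/9}$.

Averaging over independent uniform $u_s\in\{0,\dots,p-1\}$ shows that some choice satisfies
$$\sum_{\xi=1}^{p-1}\prod_{s\in I_1}\phi(\xi u_s)\le p\,2^{-m/900}\le2^{-m/1800}.\tag{4}$$
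Set $w_s=2u_s$ on $I_1$ and $w_s=p$ on $I_2$.

*Reduction to a linear space.* Solving the equations of $\mathcal A$ with all non-pivot coordinates equal to zero gives $a\in\mathcal A$ with $|a|\le m/4000$. For a coordinate set $J$, let $Z_J$ consist of the words $d$ supported in $J\setminus\operatorname{supp}(a)$ with $a\oplus d\in\mathcal A$. This is a linear subspace of $\mathbb F_2^J$ of codimension at most $m/2000$.

*The residue.* Expand the indicator of $Z_{I_1}$ as an average of the characters $(-1)^{\chi\cdot d}$ over $\chi\in Z_{I_1}^\perp$. Since $|1\pm e^{2\pi\mathrm i j/p}|\le2\phi(j)$, we obtain
$$\Big|\sum_{d\in Z_{I_1}}e^{2\pi\mathrm i\,\xi\langle u,d\rangle/p}\Big|\le2^{|I_1|}\prod_{s\in I_1}\phi(\xi u_s).$$
By Fourier inversion on $\mathbb Z_p$ and (4), the number of $d\in Z_{I_1}$ with any prescribed value of $\langle u,d\rangle$ modulo $p$ is at least
$$\frac{2^{|I_1|}}p\big(2^{-m/2000}-2^{-m/1800}\big)>0.$$
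Choose $T'\in\{T,T+1\}$ with the same parity as $c(a)$. There is then $d_1\in Z_{I_1}$ with $T'-c(a)-c(d_1)=Qt$ for an integer $t$.

*The quotient.* We have $0\le c(a)\le Qm/4000$ and $0\le c(d_1)\le Qm/100$. Therefore
$$0.009m\le t\le0.24m+1/Q.$$
In particular $4t\le|I_2|$. Take $J\subseteq I_2$ of size $4t$. Then $\dim Z_J\ge4t-m/2000>2t$, so Theorem C.1 gives $d_2\in Z_J$ of weight $2t$. Its cost is $Qt$.

The words $a$, $d_1$ and $d_2$ have disjoint supports. Hence $a\oplus d_1\oplus d_2\in\mathcal A$ has cost $T'$. $\blacksquare$

## D Proof of Proposition 5.1

Write $\mathrm{TV}$ for total variation distance and $\mathrm{Ent}$ for entropy. Since rewards lie in $[0,1]$, we have $|U_i(x)-U_i(x')|\le\mathrm{TV}(x,x')$. Entropy is $1$-strongly concave in the $\ell_1$ norm. So if $z$ maximizes it over a convex set containing $x$, then
$$\mathrm{Ent}(z)-\mathrm{Ent}(x)\ge2\,\mathrm{TV}(z,x)^2.\tag{5}$$

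Suppose $k$ of the first $i$ objectives are hard. We claim that, after iteration $i$, the point $z$ maximizes entropy on $X_i$ and
$$\mathrm{TV}(q,z)\le\lambda,\qquad U_j(q)\ge t_j+\lambda^{2k+1}\quad\text{for all }j\le i.\tag{6}$$
This holds for $i=0$. In the induction step, let $k$ count the hard objectives before $i$.

If $i$ is easy, then $z\in X_i$, so $z$ still maximizes entropy. Also $U_i(q)\ge\mu_i-\varepsilon/2-\lambda\ge t_i+\lambda$.

If $i$ is hard, let $q'=(1-\lambda)y+\lambda q$. By concavity, $U_j(q')\ge t_j+\lambda^{2k+2}$ for $j<i$. Moreover $U_i(q')\ge\mu_i-\lambda=t_i+\lambda$. The new anchor gives weight $\lambda$ to $q'$ and the rest to the new $z\in X_i$. It is therefore within $\lambda$ of the new $z$, and exceeds every target by $\lambda^{2k+3}$. This proves (6).

At a hard objective, $U_i(z)$ rises from below $\mu_i-\varepsilon/2$ to at least $\mu_i-\varepsilon/4$. By (5), the entropy of $z$ falls by at least $\varepsilon^2/8$. So there are at most $8\varepsilon^{-2}\log n$ hard objectives, and the final anchor satisfies $U_j(q)\ge t_j+2\delta$ for all $j$.

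Let $x\in X$ be within $\delta$ of $q$, so that $U_j(x)\ge t_j+\delta$ for all $j$. If $x'\in X$ has $U_j(x')\ge U_j(x)-\delta$ for all $j<i$, then $x'\in X_{i-1}$. Hence
$$U_i(x')\le\mu_i\le t_i+\varepsilon\le U_i(x)+\varepsilon.\qquad\blacksquare$$

## E Proof of Theorem 3.1

Take $\varepsilon_0$ from Proposition 4.2. Objectives with zero reward can be appended to any instance without changing its $\varepsilon$-optimal policies.

*Upper bounds.* Apply Lemma 3.2 with Propositions 4.1 and 5.1, both at tolerance $\varepsilon/2$. In Proposition 4.1 we have $T=\Theta(\log n)$, so
$$\log M\le T\log\big(e(1+2K/T)\big)=O\big(\log n\cdot\log(2+K/\log n)\big).$$
This bounds $N_D$, and applies equally to deterministic history-dependent policies. In Proposition 5.1 we have $1/\delta=n^{O(1)}$, which bounds $N_R$ for all $K$.

*A linear lower bound for every class.* Take an initial state, two terminal states and $k=\lfloor n/3\rfloor$ actions. One uniformly random action leads to the first terminal state, and all others lead to the second. The first objective pays $1$ on entering the first terminal state.

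Since $\varepsilon<(1-\gamma)/2$, an $\varepsilon$-optimal policy plays the hidden action with probability greater than $1/2$. With $N$ samples, this action is identified with probability at most $(N+1)/k$. Hence $N_D,N_R=\Omega(n)$.

*The deterministic lower bound.* Let $L=\lfloor\log_2n/(4D)\rfloor$. If $K<L\,2^{9(m_0+100)}$, then $K=O(\log n)$ and the linear bound suffices.

Otherwise, let $m$ be the largest multiple of $100$ with $L2^{9m}\le K$. Then $m\ge m_0$ and $m=\Omega(\log(2+K/\log n))$. Since $K\le2^{\sqrt n}$, we also have $m\le\sqrt n/9$. For large $n$, COUNTER therefore has
$$(2m+3)2^{DL}\le(2m+3)n^{1/4}\le n$$
state-action pairs. Proposition 4.2 gives
$$\log N_D(n,K)=\Omega(mL)=\Omega\big(\log n\cdot\log(2+K/\log n)\big).$$
In COUNTER, every deterministic history-dependent policy has the same values as a policy in $\Pi_D$ with the same guess. The bound thus holds for that class as well. $\blacksquare$
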